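# Convex Hamiltonians for discrete time optimal control: the sharp state dimension 2n − 1 under a monotone twist condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A discrete time optimal control problem on a manifold acquires a Hamiltonian whenever it is the exact sampling of a continuous time problem. We count the states that the continuous time problem needs if its optimal trajectories are to depend continuously on their endpoints. For the system $x_{t+1}=x_t+u_t$ on the $n$-torus, with a smooth stage cost equal to $|u|^2/2$ for large $u$, we construct a smooth uniformly convex Hamiltonian with $2n$ states. If the twist is positive in one coordinate direction, $2n-1$ states suffice. For $n\ge2$ this number cannot be lowered. On any $n$-manifold, a $C^1$-small change of the cost near a point of nondegenerate twist preserves nondegeneracy and forces at least $2n-1$ states, even for nonsmooth continuous time problems and even if a small uniform error is allowed. For the toral costs with positive definite twist, the worst case number of additional states lies between $\lfloor n/16\rfloor-1$ and $n-1$.

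*Keywords:* optimal control, Pontryagin maximum principle, twist maps, covering dimension.

## 1. Introduction

In continuous time, the Pontryagin maximum principle (PMP) is governed by the maximized Hamiltonian, which is convex in the adjoint variable. Assif, Chatterjee and Banavar [1] proved a discrete time PMP on smooth manifolds (see also [11]), and observed that their setting offers no natural counterpart of this function. Their proof enlarges the state space by a Whitney embedding, works with the larger problem, and pulls the adjoint variables back.

This suggests a way to recover a convex Hamiltonian: enlarge the state space until each step of the discrete problem is exactly the solution of a continuous time problem. We ask how large the new state space has to be.

With no additional states, this is the interpolation problem for twist maps. Moser [14] showed that monotone twist maps of the annulus are time-one maps of convex Hamiltonians. Bialy and Polterovich extended his theorem to $n$ degrees of freedom when the twist matrix is symmetric and uniformly positive definite; see [4], the proof in [9], and the discussion in [3, §4]. Golé [8, Theorem 6.1] removed the symmetry, but his Hamiltonian need not be convex. Burago and Ivanov [5] solved a related realization problem for small smooth perturbations of Finsler boundary distances.

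We consider continuous time problems whose optimal trajectories can be chosen continuously in their endpoints, and prove three results.

- **(I)** For smooth costs on the $n$-torus that equal $|u|^2/2$ for large controls, $2n$ states suffice. If one diagonal entry of the twist matrix is everywhere positive, $2n-1$ states suffice.
- **(II)** On any manifold of dimension $n\ge2$, a $C^1$-small perturbation near a point of nondegenerate twist forces at least $2n-1$ states. Hence the second bound in (I) is sharp.
- **(III)** Even among the costs in (I) with positive definite twist, the worst case number of additional states grows linearly with $n$.

Storing both endpoints of a step takes $2n$ states. Moser's theorem saves one of them, and (II) says that in general no other can be saved. We know of no earlier lower bound of this kind. Its weakest consequence is that Moser's theorem does not extend to all twist maps in any dimension $n\ge2$.

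The proof of (II) has three ingredients. The first is an exchange inequality for optimal trajectories that meet. The second is a piecewise linear cost, built on many scales, for which this inequality is very restrictive. The third is a covering argument from dimension theory.

## 2. Preliminaries

We write $[k]=\{1,\dots,k\}$, $\mathbb T^n=\mathbb R^n/\mathbb Z^n$ and $\mathcal P_N=[0,1]\times[-1,1]^N$. The Euclidean norm is $|\cdot|$. Diameters and steps of chains are measured in the maximum norm. A *continuum* is a nonempty compact connected set. The letter $\chi$ denotes a fixed smooth compactly supported function with values in $[0,1]$, equal to $1$ on the cube $[-1,1]^N$ of the relevant dimension.

For a function $S(x,y)$ and points $z=(x,y)$, $\tilde z=(\tilde x,\tilde y)$, put
$$\Delta_S(z,\tilde z)=S(x,\tilde y)+S(\tilde x,y)-S(x,y)-S(\tilde x,\tilde y).$$
A function of the form $a(x)+b(y)$ is called *separable*. Adding one to $S$ does not change $\Delta_S$.

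Dimension means covering dimension. We use the following standard facts; see [7].

- A compact metric space has dimension at most $D$ if and only if every open cover has a finite open refinement of multiplicity at most $D+1$.
- If $Z$ is a metric space, compact subsets of $[0,1]\times Z$ have dimension at most $\dim Z+1$.
- In a compact metric space, each component is the intersection of its open and closed neighbourhoods, and every sequence of continua has a subsequence converging to a continuum in the Hausdorff metric.

**Theorem 2.1** (Poincaré–Miranda [12]). *Let $F$ be a continuous map from a box in $\mathbb R^N$ to $\mathbb R^N$. If, for each $j$, $F_j\le0$ on the lower $j$-th face and $F_j\ge0$ on the upper one, then $F$ has a zero.*

## 3. Problem setup

Let $x_{t+1}=f(x_t,u_t)$ be a control system on a smooth $n$-manifold $M$, with stage cost $c(x,u)$. Its *one-step value function* is
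$$S(x,y)=\inf\{c(x,u): f(x,u)=y\}.$$
Adding $\Theta(x,f(x,u))$ to $c$ adds $\Theta$ to $S$. Where $S$ is smooth, its *twist matrix* in a pair of charts is $B_{ij}=-\partial_{x_i}\partial_{y_j}S$. A point is *regular* if $S$ is smooth near it and $B$ is invertible there.

For the system $x_{t+1}=x_t+u_t$ on $\mathbb T^n$ we work on the cover $M=\mathbb R^n$, so that $S(x,y)=c(x,y-x)$. We consider three classes of costs:

1. $\mathcal C$ consists of the smooth functions on $\mathbb T^n\times\mathbb R^n$ that equal $|u|^2/2$ for large $|u|$.
2. $\mathcal T\subset\mathcal C$ consists of those for which, everywhere, $B$ is invertible and $B_{11}>0$.
3. $\mathcal T_+\subset\mathcal T$ consists of those for which, everywhere, $v^\top Bv>0$ for all $v\ne0$.

For $c\in\mathcal T$, the maps $y\mapsto\partial_xS$ and $x\mapsto\partial_yS$ are proper local diffeomorphisms of $\mathbb R^n$, hence diffeomorphisms. In the normal unconstrained case, the PMP of [1] reads
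$$p_t=-\partial_xS(x_t,x_{t+1}),\qquad p_{t+1}=\partial_yS(x_t,x_{t+1}).$$
These equations define an exact symplectic twist map $F_c$ of $T^*\mathbb T^n$.

**Definition 3.1.** Let $S$ be finite on $X\times Y\subset M\times M$. A *realization* of $S$ over $X\times Y$ consists of a metric space $Z$, a map $\pi$ from a subset of $Z$ to $M$, and an action $\mathcal A$, with the following properties.

- **(R-i)** $\mathcal A$ assigns a value in $\mathbb R\cup\{+\infty\}$ to each continuous arc $[s,t]\to Z$, $0\le s<t\le1$, and is additive under concatenation.
- **(R-ii)** $S(x,y)$ is the minimum of $\mathcal A$ over the arcs $\zeta:[0,1]\to Z$ with $\pi(\zeta(0))=x$ and $\pi(\zeta(1))=y$.
- **(R-iii)** There is a continuous map $(t,x,y)\mapsto\gamma_t(x,y)\in Z$ such that each arc $t\mapsto\gamma_t(x,y)$ attains this minimum.

The *dimension* of the realization is $\dim Z$. If $X$ and $Y$ are not mentioned, both are all of $M$.

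Dynamics, control constraints and state constraints are included by giving inadmissible arcs infinite action. Additional states may be fixed or free at the endpoints. No smoothness or convexity is required.

## 4. Main result

**Theorem 4.1** (Existence of a Hamiltonian). *Let $c\in\mathcal C$. Put $k=n-1$ if $B_{11}>0$ everywhere, and $k=n$ otherwise. There is a smooth Hamiltonian on $[0,1]\times T^*(\mathbb T^n\times\mathbb R^k)$, with Legendre transform $\mathcal L$, such that:*

- **(H-i)** *its Hessian in the adjoint variable lies between two positive multiples of the identity;*
- **(H-ii)** *any two points of $\mathbb R^n\times\mathbb R^k$ are joined by exactly one absolutely continuous minimizer of $\int_0^1\mathcal L(t,\zeta,\dot\zeta)\,dt$, and it depends smoothly on them;*
- **(H-iii)** *the minimal action from $(x,0)$ to $(y,0)$ equals $S(x,y)$.*

*In particular, $S$ has a realization of dimension $n+k$.*

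**Theorem 4.2** (Lower bound on manifolds). *Let $n\ge2$, let $z_0$ be a regular point of $S$, fix charts at $z_0$, and let $\varepsilon_0>0$. There exist a smooth function $\Theta$ supported in the $\varepsilon_0$-ball about $z_0$, a compact set $X\times Y$ in that ball, and $\tau_0>0$, such that:*

- **(L-i)** *$\|\Theta\|_{C^1}<\varepsilon_0$;*
- **(L-ii)** *on the support of $\Theta$, each row of the twist matrix of $S+\Theta$ is a positive multiple of a vector within $\varepsilon_0$ of the corresponding row of $B(z_0)$;*
- **(L-iii)** *if $|\tilde S-S-\Theta|\le\tau_0$ on $X\times Y$, every realization of $\tilde S$ over $X\times Y$ has dimension at least $2n-1$.*

**Corollary 4.3** (The sharp dimension). *Let $n\ge2$. Every cost in $\mathcal T$ has a realization of dimension $2n-1$. The costs with no realization of smaller dimension contain a subset of $\mathcal T$ that is open for the uniform distance and dense for the $C^1$ distance.*

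**Theorem 4.4** (Positive definite twist). *For $n\ge16$ there is a cost in $\mathcal T_+$ all of whose realizations have dimension at least $n+\lfloor n/16\rfloor-1$.*

The proofs are given in §5.

### Discussion

**Remark 4.5.** Repeat the problem of Theorem 4.1 on consecutive unit intervals, with the additional states set to zero at the sampling instants. This reproduces the discrete problem for every horizon, including any state constraints imposed at those instants. The Hamiltonian is smooth on each closed interval; we do not claim smoothness across the sampling instants.

**Remark 4.6.** Apply Theorem 4.2 to $c=|u|^2/2$. The resulting twist matrices are diagonally dominant by as large a factor as we wish. Thus $2n-1$ states can be necessary for $n$ scalar problems that are weakly coupled in this sense.

**Remark 4.7.** For the costs that need $2n-1$ states in Corollary 4.3, $F_c$ is not the time-one map of a Tonelli Hamiltonian on $T^*\mathbb T^n$. By this we mean a time-dependent $C^2$ Hamiltonian with positive definite fibre Hessian, superlinear growth and complete flow.

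Indeed, for a fixed $j\in\mathbb Z^n$, the lifted flow would have exactly one extremal from $x$ to $y+j$, depending differentiably on $(x,y)$. By Tonelli's theorem, a minimizer between these points exists and is an extremal [13]. Its action has the same differential as $S$. After subtracting a constant from the action and $tj$ from the curves, we would have a realization of dimension $n<2n-1$.

**Remark 4.8.** Both lower bounds use (R-iii), and we claim nothing without it. Two questions remain open. We do not know the exact worst case within $\mathcal T_+$. We also do not know whether a cost with invertible twist matrix, but without the condition $B_{11}>0$, can require $2n$ states.

## 5. Proof of the main result

The argument has five steps.

- Step 1 constructs the Hamiltonian.
- Step 2 proves three general lemmas.
- Step 3 constructs a piecewise linear cost that needs $2n-1$ states.
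- Step 4 smooths this cost and transfers it to the manifold.
- Step 5 treats positive definite twist.

### 5.1. Step 1

We use Moser's straight line interpolation [14] in the first coordinate, and store the other coordinates of both endpoints in the motion of a heavy particle. As in [5], the Hamiltonian is read off from a family of solutions of its Hamilton–Jacobi equation.

*Proof of Theorem 4.1.* Suppose first that $B_{11}>0$. Write $x=(x_1,x')$, $y=(y_1,y')$, $w=(x',y')$, and
$$S=\tfrac12|y-x|^2+g(x_1,y_1,w),$$
where $g=0$ for $|y-x|\ge R_0$.

*The scalar part.* For $R\ge R_0$ and $q,v\in\mathbb R$, define
$$\sigma(t,q,v,w)=\tfrac12v^2+\tfrac12|y'-x'|^2+\chi(v/R)\Big(g(q,q,w)-\int_0^v\partial_{x_1}g\big(q-ts,\,q+(1-t)s,\,w\big)\,ds\Big).$$
This function is invariant under $(q,x',y')\mapsto(q+j_1,x'+j',y'+j')$ for $j\in\mathbb Z^n$. Its last term has compact support modulo these translations. At $t=1$ the bracket equals $g(q-v,q,w)$, so
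$$\sigma(1,y_1,y_1-x_1,w)=S(x,y).\tag{5.1}$$

Put $p=\sigma_v+t\sigma_q$ and $H_0=v\sigma_v-\sigma-t\sigma_t$. For $|v|\le R$, differentiation gives
$$\partial_vp=B_{11},\qquad\partial_vH_0=vB_{11},$$
with $B_{11}$ evaluated at $x_1=q-tv$, $y_1=q+(1-t)v$. For $|v|\ge R$ the bracket is locally independent of $v$, and therefore
$$\partial_vp=1+O(R^{-1}),\quad v\,\partial_v^2p=O(R^{-1}),\quad\partial_vH_0=v+O(R^{-1}),\quad\partial_v^2H_0=1+O(R^{-2}).$$
Fix $R$ large. Then $\partial_vp$ is bounded below by a positive constant, and $H_0$ is a uniformly convex function of $p$.

*The Hamiltonian.* Let $\mathbf q=(q,Q)$ and $\mathbf v=(v,V)$, with $Q,V\in\mathbb R^{2n-2}$. For $\Lambda>0$ put
$$\Omega(t,\mathbf q,\mathbf v)=\tfrac\Lambda2|V|^2+\sigma(t,q,v,w),\qquad w=2Q+(1-2t)V,$$
and, for $0<t\le1$,
$$W(t,\mathbf x,\mathbf q)=t\,\Omega\big(t,\mathbf q,(\mathbf q-\mathbf x)/t\big).$$
Then
$$\partial_{\mathbf q}W=\Omega_{\mathbf v}+t\Omega_{\mathbf q}=(p,P),\qquad P=\Lambda V+\sigma_w,$$
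$$-\partial_tW=\mathbf v\cdot\Omega_{\mathbf v}-\Omega-t\Omega_t=H_0+\frac{|P|^2-|\sigma_w|^2}{2\Lambda}.\tag{5.2}$$

Set
$$\bar w=2Q+(1-2t)P/\Lambda=w+(1-2t)\sigma_w/\Lambda.$$
For fixed $(t,q)$, the map $(v,w)\mapsto(p,w)$ is a bi-Lipschitz diffeomorphism, with uniform constants. The map $(v,w)\mapsto(p,\bar w)$ differs from it by a map with Lipschitz constant $O(1/\Lambda)$. It is therefore also a bi-Lipschitz diffeomorphism for large $\Lambda$. Since $V=(P-\sigma_w)/\Lambda$, so is $\mathbf v\mapsto\mathbf p=(p,P)$.

Write $H_0-|\sigma_w|^2/(2\Lambda)=G_\Lambda(t,q,p,\bar w)$. Outside a set that is compact modulo $\mathbb Z^n$, the change of variables is linear and $G_\Lambda$ is quadratic. Hence, as $\Lambda\to\infty$, the Hessian of $G_\Lambda$ in $(p,\bar w)$ stays uniformly bounded, and its $pp$ entry stays above a positive constant. Define
$$H(t,\mathbf q,\mathbf p)=\frac{|P|^2}{2\Lambda}+G_\Lambda\big(t,q,p,\,2Q+(1-2t)P/\Lambda\big).$$
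Its Hessian in $\mathbf p$ is
$$\begin{pmatrix}\partial_p^2G_\Lambda&O(\Lambda^{-1})\\ O(\Lambda^{-1})&\Lambda^{-1}\mathrm{Id}+O(\Lambda^{-2})\end{pmatrix}.$$
For a large fixed $\Lambda$ this gives (H-i). By (5.2), $\partial_tW+H(t,\mathbf q,\partial_{\mathbf q}W)=0$.

*The minimizers.* Differentiating (5.2) in $\mathbf v$ gives
$$(\partial_{\mathbf v}\mathbf p)^\top(H_{\mathbf p}-\mathbf v)=-t\,(\partial_t+\mathbf v\cdot\partial_{\mathbf q})\,\Omega_{\mathbf v}.$$
The operator $\partial_t+\mathbf v\cdot\partial_{\mathbf q}$ annihilates $w$. It follows that $H_{\mathbf p}=\mathbf v+tA(t,\mathbf q,\mathbf v)$, where $A$ is smooth for $0\le t\le1$ and grows at most linearly in $(\mathbf q,\mathbf v)$.

Let $\mathcal L$ be the Legendre transform of $H$, and let $\zeta$ be a curve of finite action from $\mathbf x$ to $\mathbf y$. Then $\dot\zeta\in L^2$. Thus $|\zeta(t)-\mathbf x|^2/t\to0$ and $W(t,\mathbf x,\zeta(t))\to0$ as $t\to0$. Fenchel's inequality gives
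$$\mathcal L(t,\zeta,\dot\zeta)\ge\frac d{dt}W(t,\mathbf x,\zeta(t)).$$
So the action is at least $W(1,\mathbf x,\mathbf y)$, with equality exactly when $\dot\zeta=H_{\mathbf p}(t,\zeta,\partial_{\mathbf q}W)$ almost everywhere. For $\zeta(t)=\mathbf x+t\mathbf v(t)$ this condition becomes
$$\dot{\mathbf v}=A(t,\mathbf x+t\mathbf v,\mathbf v),\qquad\mathbf v(1)=\mathbf y-\mathbf x.$$
This equation has a unique solution on $[0,1]$, smooth in $(\mathbf x,\mathbf y)$. This proves (H-ii).

*Passing to the torus.* Introduce coordinates $q',\xi\in\mathbb R^{n-1}$ by
$$Q=\big((1-t)q'-\xi,\ tq'+\xi\big).$$
This is an invertible linear change for every $t$. Subtract from $\mathcal L$ the total time derivative of
$$\Psi=\tfrac\Lambda2\big((2t-1)|q'|^2+4q'\cdot\xi\big).$$
Both operations preserve (H-i) and (H-ii).

The endpoints $(x,0)$ and $(y,0)$ correspond to $Q(0)=(x',0)$ and $Q(1)=(0,y')$. By (5.1), $W(1,\mathbf x,\mathbf y)=S(x,y)+\frac\Lambda2(|x'|^2+|y'|^2)$. The last term is the increment of $\Psi$, which proves (H-iii).

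Now translate $(q,q')$ by $j\in\mathbb Z^n$, both at time $0$ and at time $t$. This adds $(j',j')$ to $w$ and $(-j',j')$ to $V$. Both $W$ and $\Psi(t,\mathbf q)-\Psi(0,\mathbf x)$ increase by
$$t\Lambda\big((-j',j')\cdot V+|j'|^2\big).$$
Their difference is therefore invariant. It determines the new Hamiltonian through the Hamilton–Jacobi equation, so that Hamiltonian descends to $\mathbb T^n\times\mathbb R^{n-1}$.

Without the assumption on $B_{11}$, omit the variables $q,v,p$. Take $x'=x$, $y'=y$, $\sigma=S(w)$ and $H_0=-S(w)$. The same proof applies with $Q,V\in\mathbb R^{2n}$ and gives $k=n$. ∎

### 5.2. Step 2

The first lemma is the classical exchange argument of Aubry–Mather theory and optimal transport; compare [13].

**Lemma 5.1.** *In a realization, suppose that $\gamma_t(x_1,y_1)=\dots=\gamma_t(x_k,y_k)$. Then, with $y_{k+1}=y_1$,*
$$\sum_iS(x_i,y_{i+1})\le\sum_iS(x_i,y_i).$$
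*In particular, $\gamma_t(z)=\gamma_t(\tilde z)$ implies $\Delta_S(z,\tilde z)\le0$.*

*Proof.* For $0<t<1$, follow the $i$-th minimizer until time $t$ and the $(i+1)$-st afterwards. This joins $x_i$ to $y_{i+1}$, and the total action of the $k$ arcs is unchanged. For $t=0$ all the $x_i$ coincide, and for $t=1$ all the $y_i$ coincide. ∎

The second is a form of the Lebesgue covering theorem. Points of $\mathcal P_N$ are written $(t,z)$, and the *$z$-diameter* of a set is the diameter of its projection to $[-1,1]^N$.

**Lemma 5.2.** *Let $g:\mathcal P_N\to\mathbb R$ be continuous, with $g\le0$ at $t=0$ and $g\ge0$ at $t=1$. Let $\lambda$ be a continuous map from $\Sigma=g^{-1}(0)$ to a compact metric space $\mathcal N$. If every component of every fibre of $\lambda$ has $z$-diameter less than $1/2$, then $\dim\mathcal N\ge N$.*

*Proof.* Suppose that $\dim\mathcal N\le N-1$. Each fibre splits into finitely many disjoint compact sets of $z$-diameter less than $1/2$. These have disjoint open neighbourhoods in $\Sigma$ with the same bound, and those neighbourhoods cover all nearby fibres. Refine the resulting cover of $\mathcal N$ to multiplicity at most $N$, pull it back, and split its members accordingly. We obtain a finite open cover of $\Sigma$, of multiplicity at most $N$, by sets of $z$-diameter less than $1/2$.

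Choose a point in each member and average their $z$-coordinates with a subordinate partition of unity. This gives a continuous $F:\Sigma\to\mathbb R^N$ with $\|F-z\|_\infty<1/2$. Its image lies in finitely many simplices of dimension at most $N-1$. After a small translation, $F$ has no zero and $\|F-z\|_\infty\le1$. Extend $F$ to $\mathcal P_N$ with the same bound by Tietze's theorem. Then $(g,F)$ has no zero, contrary to Theorem 2.1. ∎

The third is a finite union argument of the kind used for asymptotic dimension [2]. Fix positive scales with $r_{l+1}\le r_l/10$. Call $Y\subset\mathbb R^n$ *$l$-scattered* if every finite chain in $Y$ with steps at most $4r_{l+1}$ has diameter at most $r_l$.

**Lemma 5.3.** *Let $Y_k$ be $l_k$-scattered, where $l_1<\dots<l_m$. Every connected subset of $Y_1\cup\dots\cup Y_m$ has diameter at most $2r_{l_1}$.*

*Proof.* Put $s=r_{l_m+1}$. We show by downward induction that chains with steps at most $s$ in $Y_k\cup\dots\cup Y_m$ have diameter at most $2r_{l_k}$. The case $k=m$ is immediate.

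For $k<m$, each run of the chain outside $Y_k$ has diameter at most $2r_{l_k+1}$. If the chain misses $Y_k$, we are done. Otherwise its successive points in $Y_k$ are at most $4r_{l_k+1}$ apart, so together they have diameter at most $r_{l_k}$. Every other point is within $3r_{l_k+1}$ of one of them. The diameter of the chain is thus at most $r_{l_k}+6r_{l_k+1}\le2r_{l_k}$.

Any two points of a connected set are joined within it by a chain with steps at most $s$, and the lemma follows. ∎

### 5.3. Step 3

Fix $0<\varepsilon<1$ and work on the cube $[-1,1]^{2n}$. For $i,j\in[n]$, put
$$\ell_{ij}(x,y)=y_i+\varepsilon y_j-x_i.$$
Let $h_\delta$ be the piecewise linear interpolation of $s^2/2$ at the points of $\delta\mathbb Z$. It is convex, and its slope jumps by $\delta$ at each node.

Set
$$D=2n-1,\qquad L=n(D+2),\qquad\eta=\frac1{8n(L+1)}.$$
Assign to each *level* $l\in[L]$ a *type* $i(l)\in[n]$, so that each type occurs $D+2$ times. Our cost is
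$$S_*=\sum_{l=1}^LK_l\sum_{j=1}^nh_{\delta_l}\circ\ell_{i(l)j}.\tag{5.3}$$

The parameters are chosen as follows. Start with $r_1=1/5$. Given $r_l$, put $\delta_l=\varepsilon r_l/2$. An *$l$-cell* is a nonempty subset of the cube obtained by confining each $\ell_{i(l')j}$, for $l'\le l$ and $j\in[n]$, to a closed interval between consecutive points of $\delta_{l'}\mathbb Z$. Let $N_l$ be the number of choices of intervals that give an $l$-cell. Choose $r_{l+1}\le r_l/10$ so small that
$$\rho_l:=4r_{l+1}\quad\text{satisfies}\quad6nN_l\rho_l\le\eta.$$
At the end put $r_{L+2}=r_{L+1}/10$. Then choose rapidly decreasing weights $K_l>0$, and finally $\tau>0$, such that
$$\tau+10n\sum_{l'>l}K_{l'}\le K_l\delta_l\rho_l\qquad\text{for all }l\in[L].\tag{5.4}$$

**Lemma 5.4.** *Let $A$ be a subset of the cube with $\Delta_{S_*}\le\tau$ on $A\times A$. Let $l\in[L]$ and $i=i(l)$. There is a finite family of open intervals, of total length at most $\eta$, such that for every $a$ outside their union the slice*
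$$\{y:(x,y)\in A\text{ for some }x\text{ with }x_i=a\}$$
*is $l$-scattered.*

*Proof.* Consider one term $h_\delta\circ\ell$ of (5.3). Suppose that $\ell(z)$ and $\ell(\tilde z)$ lie in the same grid interval $I$. Subtract from $h_\delta$ the affine function that agrees with it on $I$. This changes $h_\delta\circ\ell$ by a separable function. The remainder vanishes on $I$ and is at least $\delta\operatorname{dist}(\cdot,I)$. Hence
$$\Delta_{h_\delta\circ\ell}(z,\tilde z)\ge\delta\operatorname{dist}\big(\ell(x,\tilde y),I\big)+\delta\operatorname{dist}\big(\ell(\tilde x,y),I\big)\ge0.\tag{5.5}$$

Now let $z,\tilde z\in A$ lie in the same $l$-cell. Suppose that, for some $j$, both $\ell_{ij}(z)$ and $\ell_{ij}(\tilde z)$ are within $\rho_l$ of the same endpoint of their level $l$ interval. We have
$$\ell_{ij}(x,\tilde y)=\ell_{ij}(\tilde z)+(\tilde x_i-x_i),\qquad\ell_{ij}(\tilde x,y)=\ell_{ij}(z)-(\tilde x_i-x_i).$$
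One of these two values is therefore at distance at least $|\tilde x_i-x_i|-\rho_l$ from the interval.

By (5.5), all other terms of level at most $l$ contribute nonnegatively to $\Delta_{S_*}(z,\tilde z)$. A level $l'>l$ contributes at least $-10nK_{l'}$, because $0\le h_{\delta_{l'}}\le5$ on $[-3,3]$. Thus
$$K_l\delta_l\big(|\tilde x_i-x_i|-\rho_l\big)\le\tau+10n\sum_{l'>l}K_{l'},$$
and (5.4) gives $|\tilde x_i-x_i|\le2\rho_l$.

There are at most $2nN_l$ choices of the cell, the index $j$ and the endpoint. So $2nN_l$ open intervals of length $3\rho_l$ contain $x_i$ for every point of $A$ at which some $\ell_{ij}$ is within $\rho_l$ of $\delta_l\mathbb Z$.

Let $a$ lie outside these intervals. On the slice, every $y_i+\varepsilon y_j-a$ is more than $\rho_l$ away from $\delta_l\mathbb Z$. A step of size at most $\rho_l$ changes this quantity by less than $2\rho_l$, so it cannot cross a node. Along a chain with such steps, each $y_i+\varepsilon y_j$ therefore varies by at most $\delta_l$. Taking $j=i$ shows that $y_i$ varies by at most $\delta_l$. Then every $y_j$ varies by at most $2\delta_l/\varepsilon=r_l$. ∎

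**Proposition 5.5.** *Suppose that, after adding a separable function, $S$ is within $\tau/5$ of $S_*$ on $[-1,1]^{2n}$. Then every realization of $S$ over this cube has dimension at least $2n-1$.*

*Proof.* Suppose that $\dim Z\le2n-2$, and put $\mathcal P=\mathcal P_{2n}$. The map $\Gamma(t,z)=(t,\gamma_t(z))$ sends $\mathcal P$ onto a compact space of dimension at most $D$. We shall construct a set $\Sigma$ that contradicts Lemma 5.2.

*A cover.* On each fibre of $\Gamma$, Lemma 5.1 gives $\Delta_{S_*}\le4\tau/5$. Moreover, $x$ is constant on the fibres at $t=0$, and $y$ is constant on those at $t=1$. Pull back a sufficiently fine open cover of $\Gamma(\mathcal P)$ of multiplicity at most $D+1$. By compactness, we get a finite open cover of $\mathcal P$, of multiplicity at most $D+1$, each member $O$ of which has these properties:

- **(a)** $\Delta_{S_*}\le\tau$ for all pairs of points of $O$;
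- **(b)** the $x$-projection of $O\cap\{t=0\}$ has diameter at most $\eta/2$;
- **(c)** the $y$-projection of $O\cap\{t=1\}$ has diameter at most $r_{L+1}$.

A subordinate partition of unity $\lambda=(\lambda_O)$ maps $\mathcal P$ into a finite simplicial complex $\mathcal N$ of dimension at most $D$.

For each $O$ and $i$, apply Lemma 5.4 to the $z$-projection of $O$ at every level of type $i$, and collect the intervals. Add one open interval of length $\eta$ containing $x_i$ for all points of $O\cap\{t=0\}$. Call the resulting family $\mathcal I_{O,i}$. Its total length is at most $(L+1)\eta$. Members of different families are regarded as distinct.

*Moving intervals.* For $I=(c_I-b_I,c_I+b_I)\in\mathcal I_{O,i}$ and $\mu\in\mathcal N$, put
$$a_I^-(\mu)=c_I-(D+1)\mu_Ob_I,\qquad a_I^+(\mu)=c_I+(D+1)\mu_Ob_I+s_I,$$
where $s_I>0$ and $\sum_Is_I<1/4$.

We choose the $s_I$ so that, for each $\mu$, at most $D$ of the right endpoints $a_I^+(\mu)$ coincide with a left endpoint. To see that this is possible, fix $D+1$ distinct intervals and a left endpoint for each. The vectors of their parameters $s_I$ that allow all $D+1$ coincidences form an affine image of $\mathcal N$ in $\mathbb R^{D+1}$. This is a null set, and there are finitely many such sets to avoid.

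Taking unions over $I\in\bigcup_O\mathcal I_{O,i}$, define
$$V_i(\mu)=\bigcup_I[a_I^-(\mu),a_I^+(\mu)],\qquad U_i(\mu)=\bigcup_I\big(a_I^-(\mu),a_I^+(\mu)\big).$$
These sets have three properties.

1. The measure of $V_i(\mu)$ is less than $(D+1)(L+1)\eta+1/4=1/2$.
2. Each component of $V_i(\mu)$ contains at most $D+2$ points outside $U_i(\mu)$. Indeed, such a point is either an end of the component, or is both a right and a left endpoint.
3. Some $O$ has $\mu_O\ge1/(D+1)$. For this $O$ and every $i$, the set $U_i(\mu)$ contains all intervals of $\mathcal I_{O,i}$.

*The separator.* Let $\mathcal V$ be the set of points $\omega=(t,x,y)\in\mathcal P$ with $x_i\in V_i(\lambda(\omega))$ for all $i$. Define $\mathcal U$ in the same way from the $U_i$. Then $\mathcal V$ is closed, $\mathcal U\subset\mathcal V$ is open, and property 3 gives $\{t=0\}\subset\mathcal U$. Put
$$g(\omega)=\operatorname{dist}(\omega,\mathcal V)-\min\{1-t,\ \operatorname{dist}(\omega,\mathcal P\setminus\mathcal U)\},$$
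where the distance to the empty set is $+\infty$. This function is negative at $t=0$ and nonnegative at $t=1$. Its zero set is
$$\Sigma=(\mathcal V\setminus\mathcal U)\cup(\mathcal V\cap\{t=1\}).$$

Let $C$ be a component of $\Sigma\cap\lambda^{-1}(\mu)$. Each $x_i(C)$ lies in one component of $V_i(\mu)$. By property 1, $x(C)$ has diameter less than $1/2$.

Choose $O$ as in property 3, so that $C\subset O$. At each point of $C$, either $t=1$, or $x_i\notin U_i(\mu)$ for some $i$. By property 2, the second alternative involves at most $D+2$ values of each $x_i$. By property 3, the slices of $O$ at these values are $l$-scattered for every level $l$ of type $i$. There are $D+2$ such levels, so we can assign distinct levels to all the slices involved. By (c), the points with $t=1$ contribute one more set, which is $(L+1)$-scattered.

Lemma 5.3 now shows that $y(C)$ has diameter at most $2r_1<1/2$. By Lemma 5.2, $\dim\mathcal N\ge2n>D$, a contradiction. ∎

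### 5.4. Step 4

*Proof of Theorem 4.2.* Write $h_\delta(s)=s^2/2+g_\delta(s)$. The function $g_\delta$ is periodic, and $g_\delta''\ge-1$ in the sense of distributions. Let $\tilde g_l$ be a mollification of $g_{\delta_l}$ by a nonnegative kernel; it has the same two properties. Put
$$S_q=\tfrac12\sum_{l,j}K_l\,\ell_{i(l)j}^2,\qquad G=\sum_{l,j}K_l\,\tilde g_l\circ\ell_{i(l)j},\qquad S_1=S_q+\theta\,\chi(z/R)\,G.$$
Choose the mollifications and $\theta\in(0,1)$ so that $|S_1-S_*|\le\tau/10$ on the cube for all $R\ge1$.

Since $G$ and its gradient are bounded, the twist matrix of $S_1$ is
$$\sum_{l,j}K_l\big(1+\theta\,\chi(z/R)\,\tilde g_l''(\ell_{i(l)j})\big)\,e_{i(l)}(e_{i(l)}+\varepsilon e_j)^\top+O(1/R).$$
Each coefficient is at least $(1-\theta)K_l>0$. So for large $R$, the $i$-th row is everywhere a positive multiple of a vector within $2\varepsilon$ of $e_i$.

Put $\kappa_i=n\sum_{i(l)=i}K_l$ and use $\kappa_ix_i$ as new coordinates, again called $x_i$. This multiplies the rows by positive constants and turns the cube into a box. Up to a separable function, $S_q$ becomes
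$$-x\cdot y-\frac\varepsilon n\Big(\sum_ix_i\Big)\Big(\sum_jy_j\Big).$$
Multiply the second term by $\chi(z/R')$, with $R'$ so large that this factor equals $1$ near the support of the first cutoff. The second derivatives of the product are at most $C_n\varepsilon$, independently of $R'$.

We have obtained a function $-x\cdot y+\Theta_0$, with $\Theta_0$ smooth and compactly supported. On the box it equals $S_1$ up to a separable function. The $i$-th row of its twist matrix is a positive multiple of a vector within $C_n'\varepsilon$ of $e_i$, and the multiples are bounded away from zero.

Let $z_0=(x_0,y_0)$ and $B_0=B(z_0)$. Take $\varepsilon$ so small that $C_n'\varepsilon\|B_0\|<\varepsilon_0/2$, and define
$$\Theta(x,y)=r^2\,\Theta_0\Big(\frac{x-x_0}r,\ \frac{B_0(y-y_0)}r\Big).$$
Its support shrinks to $z_0$ and its $C^1$ norm is $O(r)$, which gives (L-i). On its support, the twist matrix of $S+\Theta$ is
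$$(\mathrm{Id}-\partial_x\partial_y\Theta_0)B_0+O(r).$$
This gives (L-ii) for small $r$.

Finally, by Taylor's formula,
$$r^{-2}(S+\Theta)(x_0+rx,\ y_0+rB_0^{-1}y)=-x\cdot y+\Theta_0(x,y)+O(r)$$
on the box, up to a separable function. Let $X\times Y$ be the image of the box. Take $r$ so small that the error is at most $\tau/20$, and put $\tau_0=r^2\tau/20$. Separate changes of coordinates in $x$ and $y$, and multiplication of the cost by a positive constant, preserve the inequalities of Lemma 5.1. The proof of Proposition 5.5 therefore applies to $\tilde S$ and gives (L-iii). ∎

*Proof of Corollary 4.3.* The upper bound is Theorem 4.1. Given $c\in\mathcal T$, apply Theorem 4.2 at any point with $\varepsilon_0$ small, and add to $S$ all diagonal $\mathbb Z^n$-translates of $\Theta$. Their supports are disjoint. By (L-ii), the new twist matrix is invertible and has positive $(1,1)$ entry, so the new cost belongs to $\mathcal T$. It is $C^1$-close to $c$ by (L-i). By (L-iii), every cost in a uniform neighbourhood of it needs at least $2n-1$ states. ∎

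### 5.5. Step 5

For positive definite twist, the fibres of $(1-t)x+ty$ always satisfy $\Delta_S\le0$. Exchanges of two trajectories are therefore not enough, and we also use exchanges of three. Put $m=\lfloor n/16\rfloor$.

**Lemma 5.6.** *There are an injective polynomial map $F:\mathbb R^m\to\mathbb R^n$ and an antisymmetric matrix $J$ such that $E=F([-1,1]^m)$ has the following properties.*

1. *For all $u,\tilde u\in E$, possibly equal, the segment $[u,\tilde u]$ is a face of $\operatorname{conv}E$.*
2. *Every infinite subset of $E$ contains three points with $(u_2-u_1)^\top J(u_3-u_1)\ne0$.*

*Proof.* For the first property we follow the construction of neighbourly embeddings by Kalai and Wigderson [10]. Take $2m-1$ linear forms $\phi_s$ on $\mathbb R^m$, any $m$ of which are independent. Let $F_1:\mathbb R^m\to\mathbb R^N$, with $N=4(2m-1)$, have components $\phi_s,\phi_s^2,\phi_s^3,\phi_s^4$. The polynomial
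$$\sum_s\big(\phi_s(w)-\phi_s(a)\big)^2\big(\phi_s(w)-\phi_s(b)\big)^2$$
is nonnegative and is an affine function of $F_1(w)$. If it vanishes, then at least $m$ of the forms agree at $w$ and $a$, or at least $m$ agree at $w$ and $b$. So its zeros are exactly $a$ and $b$. Since $2N\le n$, property 1 holds for $F=(F_1,F_2,0)$ with any polynomial $F_2:\mathbb R^m\to\mathbb R^N$.

Define $J$ by $u^\top J\tilde u=u^1\cdot\tilde u^2-u^2\cdot\tilde u^1$, where $u^1,u^2\in\mathbb R^N$ are the first two blocks of $u$. Suppose that property 2 fails for $F(\mathcal W)$, with $\mathcal W$ infinite. Then this bilinear form vanishes on the direction space of the affine span of $F(\mathcal W)$.

Let $A$ be the affine span of $F_1(\mathcal W)$, of dimension $r\ge1$, and let $\Pi_A$ be the orthogonal projection onto its direction space. Any direction $(0,b,0)$ in the span of $F(\mathcal W)$ has $\Pi_Ab=0$. Hence there is an affine map $T$, from $A$ to its direction space, such that
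$$\Pi_AF_2(w)=T(F_1(w))\qquad\text{for }w\in\mathcal W.\tag{5.6}$$

We exclude (5.6) by counting semialgebraic dimensions [6]. The image of $F_1$ consists of extreme points of its convex hull, so it has no interior in $A$. As $F_1$ is injective, $\dim F_1^{-1}(A)\le r-1$. The pairs $(A,T)$ form a family whose dimension is at most a constant $C_N$.

Fix $k>C_N$, and let $F_2$ range over polynomial maps of degree at most $k$. At $k$ distinct points, (5.6) imposes $kr$ independent affine conditions on $F_2$. The pair $(A,T)$ and the points depend on at most $C_N+k(r-1)<kr$ parameters. For a generic $F_2$, no such $k$ points exist for any $r$. This proves property 2. ∎

*Proof of Theorem 4.4.* Let $h\ge0$ be a smooth convex function with bounded gradient that vanishes exactly on $\operatorname{conv}E$. For example, integrate $\psi(v\cdot u-\max_{e\in E}v\cdot e)$ over unit vectors $v$, where $\psi$ is smooth and convex, has bounded derivative, and vanishes exactly on $(-\infty,0]$. For $\nu\ge1$ put
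$$S_\nu=\nu\,h(y-x)-x^\top(\nu^{-1}\mathrm{Id}+J)\,y,\qquad\mathcal E=\{(x,x+u):x\in[-1,1]^n,\ u\in E\}.$$
Choose $\beta\in(0,1/2)$ so small that subsets of $E$ of diameter at most $2\beta$ have preimages under $F$ of diameter less than $1/2$.

*Claim.* For large $\nu$, every continuum in $\mathcal E$ whose pairs and triples satisfy the inequalities of Lemma 5.1 for $S_\nu$ has $x$-diameter or $y$-diameter less than $\beta$.

If not, a Hausdorff limit gives a continuum $C\subset\mathcal E$ with both diameters at least $\beta$. The term $h$ is nonnegative and vanishes on $\mathcal E$. Passing to the limit in the inequalities, we find that all pairs and triples in $C$ satisfy
$$\tilde y-x,\ \ y-\tilde x\in\operatorname{conv}E,\qquad-\sum_{i=1}^3x_i^\top J(y_{i+1}-y_i)\le0.\tag{5.7}$$

Write $u=y-x$ and $\tilde u=\tilde y-\tilde x$. The two points in (5.7) have the same midpoint as $u$ and $\tilde u$. By property 1 they lie in $[u,\tilde u]$. Thus
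$$\tilde x-x=-\theta(\tilde u-u)\qquad\text{for some }\theta\in[0,1].$$
In particular, $u$ is injective on $C$, so $u(C)$ is infinite. No three points of $E$ are collinear. Hence $\theta$ is the same for the three sides of any triangle in $C$, and so for all pairs. Both diameters are positive, so $0<\theta<1$.

The last inequality in (5.7) now reads
$$\theta(1-\theta)\,(u_2-u_1)^\top J(u_3-u_1)\le0.$$
Reversing the triple gives equality. This contradicts property 2 and proves the claim.

*The dimension bound.* Fix such a $\nu$. Consider a realization of $S_\nu$, plus any separable function, over a box containing $\mathcal E$. On $\mathcal P_{n+m}$ define
$$\Gamma(t,x,w)=\big(t,\gamma_t(x,x+F(w))\big).$$
Let $A_x$ be the set of points whose component in their fibre of $\Gamma$ has $x$-diameter at least $\beta$. Define $A_y$ in the same way, with $y=x+F(w)$. Both sets are closed, since limits of continua are continua. They are disjoint by the claim. Moreover, $A_x$ misses $\{t=0\}$ and $A_y$ misses $\{t=1\}$. Put
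$$g=\operatorname{dist}\big(\cdot,A_y\cup\{t=0\}\big)-\operatorname{dist}\big(\cdot,A_x\cup\{t=1\}\big).$$
The zero set of $g$ misses $A_x\cup A_y$. By the choice of $\beta$, the fibre components of $\Gamma$ on this set have $(x,w)$-diameter less than $1/2$. Lemma 5.2 gives $\dim Z+1\ge n+m$.

*A cost in $\mathcal T_+$.* Let $B(s)=(1-s)\mathrm{Id}+s(\nu^{-1}\mathrm{Id}+J)$. For $s\in[0,1]$, its symmetric part is at least $\nu^{-1}\mathrm{Id}$. Choose a smooth $s:\mathbb R\to[0,1]$ such that $s(\log|z|)$ equals $1$ on a ball about the origin containing the box, and vanishes for large $|z|$. Put
$$\hat S=\tfrac12|x|^2+\tfrac12|y|^2-x^\top B\big(s(\log|z|)\big)\,y+\nu\,\chi(z/R)\,h(y-x).$$
Its twist matrix is
$$B(s)+\nu\chi\,D^2h+O\big(\|s'\|_\infty+\|s''\|_\infty+R^{-1}\big).$$
This has positive definite symmetric part if $s$ varies slowly and $R$ is large. On the box, $\hat S$ equals $S_\nu$ up to a separable function. Outside a compact set it equals $|y-x|^2/2$.

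Replace $\hat S(z)$ by $r^2\hat S(z/r)$ with $r$ small, and repeat the compactly supported perturbation under diagonal $\mathbb Z^n$-translations. The result is a cost in $\mathcal T_+$ all of whose realizations have dimension at least $n+m-1$. ∎
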